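# A MINIMUM PRINCIPLE FOR THE RESIDUAL OF LIFTED QUADRATIC PROGRAMS WITH COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We ask when the smooth merit function of the lifted reformulation of complementarity constraints has spurious local minimizers, that is, local minimizers that do not solve the Lagrange system. The objective is quadratic, possibly nonconvex, and the constraint functions are affine. We prove a minimum principle: on a compact set containing no solution, the merit function attains its minimum on the boundary. Under a mild solvability assumption on the objective, spurious local minimizers exist exactly when the constraint functions have no common zero. Each of them traps the known globalized semismooth Newton method from an open set of starting points. Under the same assumption, raising one block of the residual to a power $p>2$ leaves only minimizers caused by local infeasibility, and there are none if the lower level is a P-matrix problem. With $p=3$ we obtain a method that, for such lower levels and generic data, converges quadratically to a weakly stationary point from every starting point. The principle fails for nonquadratic convex objectives, and no merit function for C- or M-stationarity that is continuous in the data can satisfy it.

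**Key words:** complementarity constraints, lifting, merit function, spurious local minimizer, semismooth Newton method, global convergence.

**AMS subject classifications.** 90C30, 90C33, 90C26, 65K05.

## 1 Introduction

This paper concerns the *quadratic program with complementarity constraints*

$$\min\ f(x)\quad\text{s.t.}\quad G(x)\ge0,\ H(x)\ge0,\ \langle G(x),H(x)\rangle=0,\tag{1.1}$$

where

$$f(x)=\tfrac12\langle Qx,x\rangle+\langle c,x\rangle,\qquad F(x)=(G(x),H(x))=Ax+b.$$

Here $Q\in\mathbb R^{n\times n}$ is symmetric and $A\in\mathbb R^{2m\times n}$.

Stein [18] proposed to turn complementarity constraints into equalities by means of an extra variable $y\in\mathbb R^m$. Izmailov, Pogosyan and Solodov [10] chose the parametrization

$$z(y)=\big((\min\{0,y\})^2,\ (\max\{0,y\})^2\big)\in\mathbb R^{2m},$$

and minimized $f(x)$ subject to $z(y)-F(x)=0$. The Lagrange system of this lifted problem is $\Phi(u)=0$, where $u=(x,y,\lambda)$ and $\Phi$ has the blocks

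$$\Phi_x(u)=f'(x)-A^{\rm T}\lambda,\qquad \Phi_y(u)=z'(y)^{\rm T}\lambda,\qquad \Phi_\lambda(u)=z(y)-F(x).\tag{1.2}$$

For general smooth data, they proved fast local convergence of the semismooth Newton method for this system under suitable regularity assumptions. They also observed that $\frac12\|\Phi\|^2$ is continuously differentiable, and used it for linesearch. Accumulation points of their method are stationary for this merit function, and they solve the system if some generalized Jacobian is nonsingular there. This last condition concerns the unknown limit, and not the problem data.

For nonlinear complementarity problems, conditions on the data are available: stationary points of the Fischer–Burmeister merit function are solutions for $P_0$-mappings [5]. We know of no corresponding result for the lifted residual, or for the residuals of stationarity systems used later in [7, 8]. We therefore ask: *when does the lifted merit function have local minimizers that are not zeros of $\Phi$, and can they be removed without changing the Newton iteration?* We call such minimizers *spurious*, and study the family

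$$\varphi_p(u)=\tfrac12\|\Phi_x(u)\|^2+\tfrac1p\|\Phi_y(u)\|_p^p+\tfrac12\|\Phi_\lambda(u)\|^2,\qquad p\ge2.\tag{1.3}$$

The merit function of [10] is $\varphi_2$.

The answer rests on an identity valid for all $Q$, $c$, $A$, $b$. At a stationary point of $\varphi_p$ that is not a solution, the suitably weighted residual is itself either a direction of negative curvature or a direction along which $\Phi$ is constant. Hence $\varphi_p$ obeys a minimum principle, and never has a strict spurious local minimizer.

Nonstrict ones are common for $p=2$. Suppose that $f$ has a stationary point on each translate of $\ker A$. Then $\varphi_2$ has spurious local minimizers if, and only if, the system $G(x)=H(x)=0$ is inconsistent. This is the typical case when $n<2m$, and the algorithm of [10] then fails from an open set of starting points.

Under the same assumption on $f$, every spurious local minimizer of $\varphi_p$ with $p>2$ is an infeasible local minimizer of the constraint violation. We characterize the matrices $A$ for which these never occur; P-matrix lower levels are among them. Unit Newton steps decrease $\varphi_p$ near regular solutions if $p<4$, and need not do so if $p\ge4$. Thus the range $2<p<4$ is sharp. For these matrices $A$ and generic $Q$, $c$, $b$, a method based on $\varphi_3$ converges quadratically from every starting point.

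Among related work, the method in [11] globalizes the lifted iteration by a penalty function. Landscapes of squared-variable and other lifts are studied in [4, 12], but for the lifted objective, and not for the residual of its Lagrange system. The idea of choosing the exponent of a complementarity term so as to exclude unwanted stationary points appears in [6], for a bound-constrained reformulation of linear complementarity problems. Steps along negative curvature are classical [13].

The zeros of $\Phi$ are only weakly stationary. B-stationary points can be computed by methods that decrease $f$ over branches of the feasible set [9, 14], and our results do not replace those methods. We show, however, that a continuous residual for any stationarity concept between strong stationarity and C-stationarity violates the minimum principle, already for a strictly convex problem in two variables.

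Section 2 gives the assumptions and some preliminary facts. The minimum principle is proved in Section 3, and local minimizers are described in Section 4. Section 5 contains the algorithm, and Section 6 treats the limits of the principle.

Regarding notation, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_p$ is the $\ell_p$-norm. For an index set $I$, we write $\lambda_I$ for a subvector and $A_I$ for the matrix formed by the corresponding rows.

## 2 Some basic facts about the lifted residual

The mapping $z$ is a homeomorphism of $\mathbb R^m$ onto the cone

$$D=\{z\in\mathbb R^{2m}_+\mid z_iz_{m+i}=0,\ i=1,\ldots,m\}.$$

A pair $(x,\lambda)$, or just $x$, is *weakly stationary* if

$$F(x)\in D,\qquad f'(x)=A^{\rm T}\lambda,\qquad \lambda_jF_j(x)=0,\quad j=1,\ldots,2m.$$

It is *C-stationary* if, in addition, $\lambda_i\lambda_{m+i}\ge0$ whenever $G_i(x)=H_i(x)=0$. It is *strongly stationary* if both multipliers are nonnegative for such $i$ [17]. M-stationarity lies between these two notions. We have $\Phi(u)=0$ exactly when $(x,\lambda)$ is weakly stationary and $z(y)=F(x)$.

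Given $y$, put $j(i)=i$ if $y_i<0$, and $j(i)=m+i$ if $y_i>0$. Then $z_{j(i)}(y)=y_i^2$, and all other components of $z(y)$ vanish. By [10, (3.4)–(3.6)], the B-differential $\partial_B\Phi(u)$ consists of the matrices

$$\Lambda=\begin{pmatrix}Q&0&-A^{\rm T}\\0&2\,{\rm diag}(a)&z'(y)^{\rm T}\\-A&z'(y)&0\end{pmatrix},\tag{2.1}$$

where $a_i=\lambda_{j(i)}$ if $y_i\ne0$, and $a_i\in\{\lambda_i,\lambda_{m+i}\}$ if $y_i=0$. The mapping $\Phi$ is *BD-regular* at $u$ if all these matrices are nonsingular.

Note that $(\Phi_y(u))_i=2a_iy_i$, and therefore

$$\|\Phi_y(u)\|_p^p=2^p\sum_{j=1}^{2m}|\lambda_j|^p\,z_j(y)^{p/2}.\tag{2.2}$$

It follows that $\varphi_p$ is continuously differentiable. Set $\omega_i=|2a_iy_i|^{p-2}$, with $\omega_i=1$ if $p=2$, and define the *weighted residual*

$$d(u)=(\xi,\eta,w),\qquad \xi=\Phi_x(u),\quad \eta_i=2a_iy_i\omega_i,\quad w=\Phi_\lambda(u).\tag{2.3}$$

It is continuous in $u$. Differentiation gives

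$$\varphi_p'(u)=\Lambda d(u)\qquad\forall\,\Lambda\in\partial_B\Phi(u).\tag{2.4}$$

The following assumptions will be invoked where needed.

**(A1)** For every $x$ there exists $\hat x$ with $A\hat x=Ax$ and $f'(\hat x)\in{\rm im}\,A^{\rm T}$.

**(A2)** Problem (1.1) with $b=0$ and $c=0$ has no weakly stationary point other than $x=0$.

**(A3)** $\ker A^{\rm T}\cap K=\{0\}$, where

$$K=\{w\in\mathbb R^{2m}\mid \text{for each } i,\ w_iw_{m+i}=0\ \text{ or }\ w_i>0,\ w_{m+i}>0\}.$$

Assumption (A1) says that $f$ has a stationary point on each translate of $\ker A$. It holds if the quadratic form of $Q$ is nondegenerate on $\ker A$. It also holds if $f$ is convex and (1.1) has a solution, because then $c$ is orthogonal to $\ker A\cap\ker Q$.

Assumption (A2) implies (A1), since any $x\in\ker A$ with $Qx\in{\rm im}\,A^{\rm T}$ is weakly stationary for the homogeneous problem. If $x\neq0$ violates (A2), the form of $Q$ is degenerate on $\ker A_I$, where $I=\{j\mid (Ax)_j=0\}$. Thus (A2) holds for every positive definite $Q$, and for almost every symmetric $Q$.

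Assumption (A3) is the usual condition excluding nonzero abnormal M-multipliers (cf. [15]), imposed on the homogeneous constraints at the origin. It holds if $A$ has full row rank. It also holds for a *P-matrix lower level*, by which we mean

$$x=(x^1,x^2),\qquad G(x)=x^2,\qquad H(x)=Nx^1+Px^2+q,$$

where $P$ is a P-matrix. Indeed, let $w=(w_G,w_H)\in\ker A^{\rm T}\cap K$. Then $w_G=-P^{\rm T}w_H$, so $(w_H)_i(P^{\rm T}w_H)_i\le0$ for all $i$. This forces $w_H=0$ [3, Theorem 3.3.4].

Level sets of $\varphi_p$ can be unbounded in $\lambda$. To deal with this, given $u=(x,y,\lambda)$ we set $\hat u=(x,y,\hat\lambda)$, where $\hat\lambda$ is any solution of the linear program

$$\min\ \|\mu\|_1\quad\text{s.t.}\quad A^{\rm T}\mu=A^{\rm T}\lambda,\quad \mu_j\text{ lies between }0\text{ and }\lambda_j,\ j=1,\ldots,2m.\tag{2.5}$$

**Lemma 2.1** *On the segment joining $u$ and $\hat u$ it holds that $\varphi_p\le\varphi_p(u)$. Under* (A2)*, the set $\{\hat u\mid\varphi_p(u)\le\gamma\}$ is bounded for every $\gamma$.*

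**Proof.** The blocks $\Phi_x$ and $\Phi_\lambda$ are constant on the segment, so the first assertion follows from (2.2).

Consider the closed cone of vectors $\nu$ such that $\nu_j\hat\lambda_j\ge0$ for all $j$, and $\nu_j=0$ whenever $\hat\lambda_j=0$. It contains no nonzero $\nu\in\ker A^{\rm T}$, since otherwise $\hat\lambda-t\nu$ would be a better point in (2.5) for small $t>0$. There are finitely many such cones. By compactness, $\|\hat\lambda\|\le\kappa\|A^{\rm T}\hat\lambda\|$, with $\kappa$ depending only on $A$.

If $\varphi_p(u)\le\gamma$, then $\Phi(\hat u)$ is bounded. By (1.2), both $\hat\lambda$ and $z(y)$ are $O(1+\|x\|)$, so it suffices to bound $x$. Suppose that $\|x^k\|\to\infty$ for a sequence of such points. Along a subsequence,

$$x^k/\|x^k\|\to\tilde x\ne0,\qquad \hat\lambda^k/\|x^k\|\to\tilde\lambda,\qquad z(y^k)/\|x^k\|\to A\tilde x\in D,$$

and $Q\tilde x=A^{\rm T}\tilde\lambda$. By (2.2), the products $(\hat\lambda_j^k)^2z_j(y^k)$ are bounded. Dividing them by $\|x^k\|^3$ gives $\tilde\lambda_j^2(A\tilde x)_j=0$ for all $j$. This contradicts (A2). ∎

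## 3 The minimum principle

Define the positive continuous function

$$\bar t(u)=\Big(1+2(\|y\|+\|\lambda\|)(1+\|\Phi_y(u)\|)^{p-2}\Big)^{-1}.\tag{3.1}$$

At a stationary point of $\varphi_p$, a step along the weighted residual multiplies each component of $\Phi$ by an explicit factor.

**Proposition 3.1** *Let $p\ge2$, $\varphi_p'(u)=0$, and $d=d(u)$. For $|t|\le\bar t(u)$ and each $i$ with $y_i\ne0$,*

$$(\Phi_y(u+td))_i=(1-4t^2a_i^2\omega_i^2)\,(\Phi_y(u))_i,\tag{3.2}$$

$$(\Phi_\lambda(u+td))_{j(i)}=(1-2t^2y_i^2\omega_i)\,(\Phi_\lambda(u))_{j(i)}.\tag{3.3}$$

*All other components of $\Phi(u+td)$ equal those of $\Phi(u)$. Moreover:*

(a) *If $\Phi_y(u)\ne0$, then $\varphi_p(u+td)<\varphi_p(u)$ for $0<|t|\le\bar t(u)$, and*

$$\varphi_p(u+td)=\varphi_p(u)-6t^2\sum_{i=1}^m a_i^2\,|2a_iy_i|^{3p-4}+O(t^4).$$

(b) *If $\Phi_y(u)=0$, then $d=\Phi(u)$ and $\Phi(u+td)=\Phi(u)$ for all $t\in\mathbb R$.*

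**Proof.** By (2.1) and (2.4), stationarity means that

$$Q\xi=A^{\rm T}w,\qquad A\xi=z'(y)\eta,\qquad a_i\eta_i+y_iw_{j(i)}=0\ \text{ if } y_i\ne0.\tag{3.4}$$

Substituting (2.3) into the last equation and dividing by $y_i$, we get

$$w_{j(i)}=-2a_i^2\omega_i\quad\text{if } y_i\ne0.\tag{3.5}$$

If $y_i=0$, then $\eta_i=0$. Hence $y_i$ and $(\Phi_y)_i$ remain zero along the line $u+td$. If $y_i\ne0$, then (2.3) and (3.5) give

$$y_i+t\eta_i=y_i(1+2ta_i\omega_i),\qquad \lambda_{j(i)}+tw_{j(i)}=a_i(1-2ta_i\omega_i).$$

By (3.1), we have $2|ta_i|\omega_i<1$ and $2t^2y_i^2\omega_i<1$. In particular, no component of $y$ changes sign. Multiplying the two displayed equalities yields (3.2).

The first equation in (3.4) shows that $\Phi_x$ is constant along the line. The second cancels the term linear in $t$ in $\Phi_\lambda(u+td)$. Thus only the components $j(i)$ of $\Phi_\lambda$ change, and they become

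$$w_{j(i)}+t^2\eta_i^2=w_{j(i)}+4t^2a_i^2y_i^2\omega_i^2=(1-2t^2y_i^2\omega_i)\,w_{j(i)},$$

where the last equality uses (3.5). This is (3.3).

All factors in (3.2) and (3.3) belong to $(0,1]$. The factor in (3.2) is less than one if $t\ne0$ and $a_iy_i\ne0$, which gives the strict decrease in (a). The contributions of (3.2) and (3.3) to the coefficient of $t^2$ in $\varphi_p(u+td)$ are, respectively, $-4$ and $-2$ times $a_i^2|2a_iy_i|^{3p-4}$. This proves (a).

If $\Phi_y(u)=0$, then $\eta=0$, so $y$ does not move and the computation is valid for all $t$. Also, $a_i=0$ and $w_{j(i)}=0$ whenever $y_i\ne0$. This proves (b). ∎

**Theorem 3.1** *Let $p\ge2$, and let $Q$, $c$, $A$, $b$ be arbitrary. If $u$ is a spurious local minimizer of $\varphi_p$, then $\Phi_y(u)=0$, and $\Phi$ is constant on the line $u+\mathbb R\,\Phi(u)$. Consequently, on any nonempty compact set containing no zero of $\Phi$, the function $\varphi_p$ attains its minimum at a boundary point.*

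**Proof.** Proposition 3.1(a) rules out $\Phi_y(u)\ne0$, so Proposition 3.1(b) applies. A minimizer in the interior of the compact set is a spurious local minimizer. The line through it meets the boundary, and $\varphi_p$ has the same value there. ∎

Under (A1), more can be said about the second case of Proposition 3.1.

**Lemma 3.1** *Let* (A1) *hold, $\varphi_p'(u)=0$, and $\Phi_y(u)=0$. Then $\Phi_x(u)=0$, and $w=\Phi_\lambda(u)$ satisfies*

$$A^{\rm T}w=0,\qquad w_{j(i)}=0\ \text{ if } y_i\ne0.\tag{3.6}$$

**Proof.** The second relation in (3.6) was obtained above. Since $\eta=0$, (3.4) gives $A\xi=0$ and $Q\xi=A^{\rm T}w$. With $\hat x$ from (A1),

$$\|\xi\|^2=\langle\xi,f'(x)-A^{\rm T}\lambda\rangle=\langle\xi,f'(\hat x)\rangle+\langle Q\xi,x-\hat x\rangle=\langle w,A(x-\hat x)\rangle=0.$$

Hence $\xi=0$ and $A^{\rm T}w=0$. ∎

## 4 Spurious local minimizers

We begin with the merit function of [10].

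**Theorem 4.1** *Under* (A1)*, the function $\varphi_2$ has a spurious local minimizer if, and only if, the system $G(x)=0$, $H(x)=0$ has no solution.*

**Proof.** Let $u$ be a spurious local minimizer. By Theorem 3.1 and Lemma 3.1, we have $w=\Phi_\lambda(u)\ne0$, and (3.6) holds. Thus

$$0<\|w\|^2=\langle w,z(y)-Ax-b\rangle=-\langle w,b\rangle.$$

Since $A^{\rm T}w=0$, it follows that $b\notin{\rm im}\,A$.

Conversely, let $b\notin{\rm im}\,A$. By (A1), there is a minimizer $\bar x$ of $\|F(\cdot)\|$ such that $f'(\bar x)=A^{\rm T}\lambda^0$ for some $\lambda^0$. Put $w=-F(\bar x)$, so that $w\ne0$ and $A^{\rm T}w=0$. Choose $t$ so large that $\bar\lambda=\lambda^0+tw$ satisfies $w_j+2\bar\lambda_j^2>0$ whenever $w_j<0$.

At $\bar u=(\bar x,0,\bar\lambda)$ we have $\Phi(\bar u)=(0,0,w)$. For every $u$,

$$\tfrac12\|\Phi_\lambda(u)\|^2\ge\tfrac12\|w\|^2+\langle w,\Phi_\lambda(u)-w\rangle=\tfrac12\|w\|^2+\langle w,z(y)\rangle.$$

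Together with (2.2), this gives

$$\varphi_2(u)\ge\varphi_2(\bar u)+\sum_{j=1}^{2m}(w_j+2\lambda_j^2)\,z_j(y).$$

The sum is nonnegative for $\lambda$ near $\bar\lambda$. ∎

Recall that [10, Algorithm 4.1] has parameters $\varepsilon\in(0,1/2)$, $\tau\in(0,1)$, $M>0$ and $\theta>0$. It uses a Newton direction $v^k$, with $\Lambda_kv^k=-\Phi(u^k)$, if one exists and $\|v^k\|\le\max\{M,\varphi_2(u^k)^{-\theta}\}$. Otherwise it uses $v^k=-\varphi_2'(u^k)$. It stops if $v^k=0$, and otherwise takes the largest $\alpha_k\in\{1,\tau,\tau^2,\ldots\}$ with

$$\varphi_2(u^k+\alpha_kv^k)\le\varphi_2(u^k)+\varepsilon\alpha_k\langle\varphi_2'(u^k),v^k\rangle.$$

We show that Newton steps cannot carry this method away from a spurious local minimizer. The finite-length argument in the proof is that of [1].

**Theorem 4.2** *Let $\bar u$ be a spurious local minimizer of $\varphi_2$, and let $\delta>0$. For any values of the parameters and any starting point close enough to $\bar u$, the iterates of* [10, Algorithm 4.1] *stay within distance $\delta$ of $\bar u$. They stop at, or converge to, a point where $\Phi\ne0$.*

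**Proof.** Put $\Delta(u)=\varphi_2(u)-\varphi_2(\bar u)$. As $\varphi_2$ is semialgebraic and continuously differentiable, the Łojasiewicz inequality [2] provides $\beta\in(0,1)$ and $\kappa>0$ with $|\Delta(u)|^\beta\le\kappa\|\varphi_2'(u)\|$ near $\bar u$. Since $\varphi_2'(\bar u)=0$ and $\varphi_2(\bar u)>0$, we may reduce $\delta$ so that, on the ball $B$ of radius $2\delta$ around $\bar u$, this inequality holds, $\Delta\ge0$, and

$$2\varphi_2(u)>\|\varphi_2'(u)\|\max\{M,\varphi_2(u)^{-\theta}\}.$$

By (2.4) and the symmetry of $\Lambda$, every Newton direction satisfies $\langle\varphi_2'(u),v\rangle=-2\varphi_2(u)$. All Newton directions are therefore rejected in $B$.

Choose $\delta_1\in(0,\delta)$ such that $\|\varphi_2'(u)\|\le\delta$ if $\|u-\bar u\|\le\delta_1$. Suppose that $\|u^k-\bar u\|\le\delta_1$ and the algorithm does not stop. Then $u^{k+1}\in B$, and

$$\Delta(u^k)-\Delta(u^{k+1})\ge\varepsilon\|\varphi_2'(u^k)\|\,\|u^{k+1}-u^k\|>0.$$

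Concavity of $s\mapsto s^{1-\beta}$ and the Łojasiewicz inequality give

$$\|u^{k+1}-u^k\|\le\kappa_1\big(\Delta(u^k)^{1-\beta}-\Delta(u^{k+1})^{1-\beta}\big),\qquad \kappa_1=\frac{\kappa}{(1-\beta)\varepsilon}.$$

Now let $\|u^0-\bar u\|+\kappa_1\Delta(u^0)^{1-\beta}<\delta_1$. By induction, all iterates stay within $\delta_1$ of $\bar u$, and the sequence has finite length. At its final point or limit, $\varphi_2\ge\varphi_2(\bar u)>0$. ∎

**Example 4.1** Let $f(x)=x^2/2$, $G(x)=x$ and $H(x)=x-1$. Assumptions (A1)–(A3) hold. The only feasible point is $x=1$, and it satisfies all hypotheses of the local theory in [10]. Nevertheless, every point

$$x=1/2,\qquad y=0,\qquad \lambda=(s,\,1/2-s),\qquad |s|>1/2,$$

is a local minimizer of $\varphi_2$, with value $1/4$. Started near one of them, the algorithm of [10] ends at an infeasible $x$.

The cause is a tie between exponents. Let $y_i=0$ and $j\in\{i,m+i\}$. If we change only $y_i$, so that $z_j$ becomes $s^2$ with $s>0$, then $\varphi_p$ changes by

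$$w_js^2+\tfrac12s^4+\tfrac{2^p}{p}|\lambda_j|^ps^p.\tag{4.1}$$

For $p=2$, a large multiplier can cancel the gain in feasibility offered by $w_j<0$. For $p>2$ it cannot. This leads to a complete description of local minimizers in terms of the constraint violation

$$\rho(x,y)=\tfrac12\|z(y)-F(x)\|^2.$$

**Theorem 4.3** *Let $p>2$ and let* (A1) *hold. For $u=(x,y,\lambda)$ and $w=\Phi_\lambda(u)$, the following are equivalent:*

(i) *$u$ is a local minimizer of $\varphi_p$.*

(ii) *$\varphi_p'(u)=0$, $\Phi_y(u)=0$, and $y$ is a local minimizer of $\varphi_p(x,\cdot,\lambda)$.*

(iii) *$\Phi_x(u)=0$, $\Phi_y(u)=0$, relations* (3.6) *hold, and*

$$w_i\ge0,\quad w_{m+i}\ge0\qquad\text{if } y_i=0.\tag{4.2}$$

(iv) *$\Phi_x(u)=0$, $\Phi_y(u)=0$, and $(x,y)$ is a local minimizer of $\rho$.*

**Proof.** Proposition 3.1(a) shows that (i) implies (ii). Lemma 3.1 and (4.1) show that (ii) implies (iii).

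Assume (iii). By convexity of the squared norm and by (3.6),

$$\rho(x',y')\ge\rho(x,y)+\langle w,z(y')-z(y)-A(x'-x)\rangle=\rho(x,y)+\langle w,z(y')\rangle.$$

For $y'$ near $y$, each $y_i'$ with $y_i\ne0$ has the sign of $y_i$. The last term is then nonnegative by (3.6) and (4.2), which gives (iv).

Finally, $\varphi_p\ge\rho$ everywhere, with equality at a point satisfying (iv). Thus (iv) implies (i). ∎

**Corollary 4.1** *Let $p>2$. Under* (A1) *and* (A3)*, every local minimizer of $\varphi_p$ is a zero of $\Phi$. If* (A3) *fails, there exist $b$ and $c$ such that $\varphi_p$ has a spurious local minimizer, whatever $Q$ is.*

**Proof.** Relations (3.6) and (4.2) imply $w\in\ker A^{\rm T}\cap K$. This proves the first assertion.

For the second, take $0\ne w\in\ker A^{\rm T}\cap K$. Set $y_i=0$ if $w_i\ge0$ and $w_{m+i}\ge0$. Otherwise one of these two numbers is zero, and we choose $y_i=\pm1$ so that $w_{j(i)}=0$. For $b=z(y)-w$ and $c=0$, the point $(0,y,0)$ satisfies (iii) with $\Phi_\lambda=w$. The proof that (iii) implies (i) did not use (A1). ∎

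Under (A2) and (A3), even the spurious local minimizers of $\varphi_2$ are not separated from the solutions by any barrier.

**Proposition 4.1** *Under* (A2) *and* (A3)*, every connected component of every set $\{u\mid\varphi_2(u)\le\gamma\}$ contains a zero of $\Phi$.*

**Proof.** Let $C$ be a component. It is closed, and by Lemma 2.1 it contains $\hat u$ together with $u$. The same lemma then shows that $\varphi_2$ attains its minimum over $C$, say at $u$. The level set is semialgebraic and so has finitely many components. Hence every minimizer over $C$ is a local minimizer of $\varphi_2$.

By Proposition 3.1, all points $u+t\Phi(u)$ are such minimizers. Suppose that $y_i=0$ and $w_j<0$ for some $j\in\{i,m+i\}$. Choose $t$ with $\lambda_j+tw_j=0$. At the corresponding point, (4.1) is negative for small $s>0$, a contradiction. Thus (4.2) holds, and Lemma 3.1 and (A3) give $\Phi(u)=0$. ∎

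## 5 Globalization of the semismooth Newton method

We first determine which exponents are compatible with unit Newton steps.

**Proposition 5.1** *Let $\Phi$ be BD-regular at a zero $\bar u$, and let $2\le p<4$. For $u$ near $\bar u$ and any $\Lambda\in\partial_B\Phi(u)$, the point $u^+=u-\Lambda^{-1}\Phi(u)$ is well defined, and*

$$\|u^+-\bar u\|=O(\|u-\bar u\|^2),\qquad \varphi_p(u^+)=o(\varphi_p(u)).$$

**Proof.** The mapping $\Phi$ is strongly semismooth [10, Proposition 3.1]. Local boundedness of $\Lambda^{-1}$ and the first estimate are therefore the standard facts about the semismooth Newton method [16]. They imply $\|u-\bar u\|=O(\|\Phi(u)\|)$. Near $\bar u$ we have $\frac1p\|\Phi\|_p^p\le\varphi_p\le\frac12\|\Phi\|^2$. Hence

$$\varphi_p(u^+)=O(\|u-\bar u\|^4)=O(\varphi_p(u)^{4/p}).\qquad∎$$

**Example 5.1** Let $F(x)=x\in\mathbb R^2$ and $f(x)=\frac12\|x\|^2+\frac12(x_1+x_2)$. The zero $x=0$, $y=0$, $\lambda=(\frac12,\frac12)$ is BD-regular. For small $t>0$, take $x=(0,t^2)$, $y=t$ and $\lambda=(\frac12,\frac12+t^2)$. The only nonzero residual is $\Phi_y=t+2t^3$.

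The Newton step changes $y$ by $h=-t(1+2t^2)/(1+6t^2)$, and gives $\Phi_\lambda(u^+)=(0,h^2)$. Thus $\varphi_p(u^+)\ge t^4/2+o(t^4)$, while $\varphi_p(u)\le t^4/4+o(t^4)$ for $p\ge4$. For these $p$, the unit step increases $\varphi_p$ at points arbitrarily close to the solution.

We take $p=3$, for which minimization in $y$ is explicit. Up to a term independent of $y$, the value $\varphi_3(u)$ equals $\sum_jh_j(\sqrt{z_j(y)})$, where

$$h_j(s)=\tfrac12s^4+\tfrac83|\lambda_j|^3s^3-F_j(x)s^2.$$

The minimizer of $h_j$ over $s\ge0$ is

$$s_j=\big(4\lambda_j^6+\max\{0,F_j(x)\}\big)^{1/2}-2|\lambda_j|^3.$$

Hence a global minimizer $Y(x,\lambda)$ of $\varphi_3(x,\cdot,\lambda)$ is given by $Y_i=-s_i$ if $h_i(s_i)\le h_{m+i}(s_{m+i})$, and $Y_i=s_{m+i}$ otherwise.

**Algorithm 5.1** Fix $\sigma,\varepsilon,\tau\in(0,1)$ and any $u^0$. Let $k=0$.

1. Stop if $\Phi(u^k)=0$. Select $\Lambda_k\in\partial_B\Phi(u^k)$ and compute a solution $v^k$ of $\Lambda_kv=-\Phi(u^k)$, if there is one. If $v^k$ exists and $\varphi_3(u^k+v^k)\le\sigma\varphi_3(u^k)$, set $u^{k+1}=u^k+v^k$ and go to Step 3.

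2. Compute $\hat u^k$ by (2.5), and set $g^k=\varphi_3'(\hat u^k)$. Let $\alpha_k$ be the largest number in $\{1,\tau,\tau^2,\ldots\}$ with
$$\varphi_3(\hat u^k-\alpha_kg^k)\le\varphi_3(\hat u^k)-\varepsilon\alpha_k\|g^k\|^2.$$
Take as $u^{k+1}$ any point whose value of $\varphi_3$ is at most the least of the values at
$$\hat u^k-\alpha_kg^k,\qquad \hat u^k+\bar t(\hat u^k)\,d(\hat u^k),\qquad (x^k,Y(x^k,\hat\lambda^k),\hat\lambda^k).\tag{5.1}$$

3. Replace $k$ by $k+1$ and return to Step 1.

The freedom in Step 2 allows, for instance, a damped Newton step whenever it does at least as well as the three trial points. Problem (2.5) serves only to keep multipliers bounded. It is trivial if $A$ has full row rank, and it may be skipped whenever $\|\lambda^k\|$ is below a fixed bound.

**Theorem 5.1** *Let* (A2) *hold, and let $\{u^k\}$ be an infinite sequence generated by Algorithm* 5.1*. Then $\{(x^k,y^k)\}$ is bounded, and one of the following occurs:*

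(a) *$\Phi(u^k)\to0$, and every accumulation point of $\{x^k\}$ is weakly stationary for* (1.1)*.*

(b) *Every accumulation point of $\{(x^k,y^k)\}$ is a local minimizer of $\rho$ with $\rho>0$.*

*If* (A3) *also holds, then* (a) *occurs.*

**Proof.** The values $\varphi_3(u^k)$ are nonincreasing, with some limit $\varphi^*\ge0$. Define $\hat u^k$ for all $k$. By Lemma 2.1, the sequence $\{\hat u^k\}$ is bounded. Thus every accumulation point of $\{x^k\}$ or of $\{(x^k,y^k)\}$ is part of an accumulation point $\bar u$ of $\{\hat u^k\}$. If $\varphi^*=0$, then $\Phi(\bar u)=0$ and (a) holds.

Let $\varphi^*>0$. The test in Step 1 can then succeed only finitely often. For large $k$ we have $\varphi_3(u^{k+1})\le\varphi_3(\hat u^k)\le\varphi_3(u^k)$, so $\varphi_3(\bar u)=\varphi^*$. Also, each trial point in (5.1) has value at least $\varphi^*$. We examine these points along a subsequence with $\hat u^k\to\bar u$.

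Suppose that $g=\varphi_3'(\bar u)\ne0$. Then some $\alpha=\tau^l$ satisfies

$$\varphi_3(\bar u-\alpha g)<\varphi_3(\bar u)-\varepsilon\alpha\|g\|^2.$$

By continuity, $\alpha_k\ge\alpha$ for large $k$ in the subsequence. The first trial point then eventually has value below $\varphi^*$, a contradiction. Hence $\varphi_3'(\bar u)=0$.

Since $\bar t$ and $d$ are continuous, the second trial point gives

$$\varphi_3(\bar u+\bar t(\bar u)d(\bar u))\ge\varphi_3(\bar u).$$

By Proposition 3.1(a), $\Phi_y(\bar u)=0$.

The third trial point gives $\varphi_3(x^k,y,\hat\lambda^k)\ge\varphi^*$ for every $y$. In the limit, $\bar y$ minimizes $\varphi_3(\bar x,\cdot,\bar\lambda)$.

We have verified condition (ii) of Theorem 4.3. Hence $\bar u$ is a spurious local minimizer, and (iv) gives (b). Under (A3), this case is excluded by Corollary 4.1. ∎

**Theorem 5.2** *Let $Q$ and $A$ satisfy* (A2) *and* (A3)*. There is a finite union $\Sigma$ of proper linear subspaces of $\mathbb R^n\times\mathbb R^{2m}$ with the following property. If $(c,b)\notin\Sigma$, then from every starting point Algorithm* 5.1 *either stops at a zero of $\Phi$ or converges to one at a quadratic rate. Step* 2 *is executed only finitely often.*

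**Proof.** For $I\subset\{1,\ldots,2m\}$ with complement $J$, define the linear operator on $\mathbb R^{n+2m}$

$$T_I(x,z_J,\lambda_I)=(Qx-A_I^{\rm T}\lambda_I,\ z-Ax),\qquad\text{where } z_I=0.$$

Let $\Sigma$ consist of those $(c,b)$ for which $(-c,b)$ lies in the range of a singular $T_I$, or in the image under some $T_I$ of a hyperplane $\{\lambda_j=0\}$ with $j\in I$.

Fix $(c,b)\notin\Sigma$. Let $\bar u$ be any zero of $\Phi$, and put $I=\{j\mid z_j(\bar y)=0\}$. Then $\bar\lambda_J=0$ and $T_I(\bar x,z_J(\bar y),\bar\lambda_I)=(-c,b)$. Hence $T_I$ is nonsingular, and $\bar\lambda_j\ne0$ for all $j\in I$. In particular, $A_I^{\rm T}$ is injective.

We claim that $\Phi$ is BD-regular at $\bar u$. Let $\Lambda\in\partial_B\Phi(\bar u)$ annihilate $(v_x,v_y,v_\lambda)$. The middle block of (2.1) gives $(v_y)_i=0$ if $\bar y_i=0$, since then $a_i\ne0$. It gives $(v_\lambda)_{j(i)}=0$ if $\bar y_i\ne0$, since then $a_i=0$. The other two blocks now read

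$$T_I\big(v_x,(z'(\bar y)v_y)_J,(v_\lambda)_I\big)=0.$$

Therefore $v_x$, $v_y$ and $v_\lambda$ vanish, as claimed.

If the algorithm does not stop, Theorem 5.1 and its proof show that $\Phi(u^k)\to0$, and that $(x^k,y^k)\to(\bar x,\bar y)$ along a subsequence, for some zero $\bar u$. Along this subsequence, (2.2) gives $\lambda_J^k\to0$. Then $A_I^{\rm T}\lambda_I^k\to f'(\bar x)=A_I^{\rm T}\bar\lambda_I$, so $\lambda^k\to\bar\lambda$.

Thus some iterate is as close to $\bar u$ as we wish. By Proposition 5.1, all subsequent iterations use the unit Newton step, and they converge to $\bar u$ quadratically. ∎

In contrast with [10, Theorems 4.1 and 4.2], these statements assume nothing about the generated sequence. The existence of accumulation points, the vanishing of the residual, and regularity at the limit all follow from conditions on the data.

## 6 Limits of the minimum principle

The objective cannot be allowed to be an arbitrary strongly convex function.

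**Example 6.1** Let $p\ge2$, $F(x)=x\in\mathbb R^2$, and $f(x)=\frac12x_1^2+g(x_2)$. For $y>0$, use the variables $s=x_2$, $r=y^2$ and $\mu=\lambda_2$. Then $\varphi_p$ is the sum of $\frac12(x_1-\lambda_1)^2+\frac12x_1^2$ and

$$\psi(s,r,\mu)=\tfrac12(g'(s)-\mu)^2+\pi(r,\mu)+\tfrac12(r-s)^2,\qquad \pi(r,\mu)=\tfrac{2^p}{p}|\mu|^pr^{p/2}.$$

Fix $r=1$, and take $\mu<0$ so close to zero that ${\rm Id}+\pi''(r,\mu)$ is positive definite. At this point the partial derivatives satisfy $\pi_\mu<0<\pi_r$. Prescribe

$$s=1+\pi_r,\qquad g'(s)=\mu+\pi_\mu,\qquad g''(s)=-\pi_r/\pi_\mu>0.$$

Then $\psi'=0$ and $\psi>0$. The $(r,\mu)$-block of $\psi''$ is ${\rm Id}+\pi''$, and $g'''(s)$ enters only the entry $\psi_{ss}=1+g''(s)^2+g'''(s)\pi_\mu$. For sufficiently negative $g'''(s)$, the matrix $\psi''$ is positive definite. A smooth strongly convex $g$ with these three derivatives at $s$ exists, and for it $\varphi_p$ has a strict spurious local minimizer.

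Nor can weak stationarity be replaced by C- or M-stationarity, however the merit function is designed. Consider the problems

$$\min\ \tfrac12\|x-q\|^2\quad\text{s.t.}\quad x_1\ge0,\ x_2\ge0,\ x_1x_2=0,\tag{6.1}$$

with parameter $q\in\mathbb R^2$. They all satisfy (A1)–(A3).

**Proposition 6.1** *Let $\Psi(q,x,\lambda)$ be continuous and nonnegative. Suppose that $\Psi(q,\cdot)$ vanishes at all strongly stationary pairs of* (6.1)*, and only at C-stationary pairs. Let $B$ be the closed ball of radius $1/2$ centered at $\bar x=(0,0)$, $\bar\lambda=(-1,0)$. Then, for $q=(1,-\delta)$ with small $\delta>0$, the function $\Psi(q,\cdot)$ is positive on $B$, and its minimum over $B$ is not attained on the boundary.*

**Proof.** Weakly stationary pairs satisfy $\lambda=x-q$. They are given by $x=0$, by $x=(q_1,0)$ if $q_1>0$, and by $x=(0,q_2)$ if $q_2>0$.

For $q=(1,\delta)$ with $\delta>0$, the pair $((0,\delta),\bar\lambda)$ is strongly stationary. By continuity, $\Psi(\bar q,\bar x,\bar\lambda)=0$ for $\bar q=(1,0)$. This is the only zero of $\Psi(\bar q,\cdot)$ in $B$. Hence, for all $q$ near $\bar q$, the value of $\Psi(q,\cdot)$ at the center is less than its minimum over the boundary.

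For $q=(1,-\delta)$, the only weakly stationary pair in $B$ is $x=0$, $\lambda=(-1,\delta)$. It is not C-stationary, so $\Psi(q,\cdot)$ has no zero in $B$. ∎

In particular, the proposition applies to the smooth merit function for M-stationarity used in [8]. Every function it covers has spurious local minimizers that are surrounded by a barrier. By Corollary 4.1, $\varphi_3$ has no spurious local minimizers on the same problems.

## 7 Concluding Remarks

For linear-quadratic data, the residual of the lifted Lagrange system supplies its own escape direction at every stationary point with $\Phi_y\ne0$. Under (A1), the remaining spurious local minimizers come from local infeasibility or from the use of the exponent $2$ in the block $\Phi_y$. Changing that exponent to $3$ removes the second source and preserves the Newton iteration.

The convergence results concern weak stationarity. They give no bound on the number of safeguard steps, and Algorithm 5.1 has not been tested numerically. It would be of interest to know whether an analogue of Proposition 3.1 holds for second-order cone or semidefinite complementarity constraints.
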